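# SHARP RESIDUAL EXPONENTS FOR NESTED PROJECTIONS AND SHRINKING PROJECTION METHODS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $x_n$ be the metric projections of a given point onto decreasing closed convex sets $C_n\subset\mathbb R^d$, $d\ge2$, with nonempty intersection. We prove that $\sum_n\operatorname{dist}(x_n,C_{n+1})^\alpha<\infty$ for every $\alpha>\alpha_d$, where $\alpha_2=1$, $\alpha_3=4/3$ and $\alpha_{d+2}=1+\alpha_d/2$, and that this threshold cannot be lowered. Consequently, for every quasi-nonexpansive mapping in $\mathbb R^d$ and coefficients bounded away from one, the mean of the first $n$ residuals of the shrinking projection method is $O(n^{-1/\alpha_d})$ up to a logarithmic factor. No error bound is assumed, and the exponent is optimal for continuous quasi-nonexpansive mappings. The upper bound extends to generalized nonexpansive mappings in $d$-dimensional spaces that are 2-uniformly convex and 2-uniformly smooth.

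**KEYWORDS:** Shrinking projection method; Nested convex sets; Sunny generalized nonexpansive retraction; Rate of convergence; Fixed point.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. We call $T:C\to C$ quasi-nonexpansive if its fixed point set $F(T)$ is nonempty and $\|Tz-p\|\le\|z-p\|$ for all $z\in C$ and $p\in F(T)$. The shrinking projection method approximates fixed points by projecting one point onto smaller and smaller sets. It originates in the following result, where $P$ denotes the metric projection.

**Theorem 1.1** (Takahashi-Takeuchi-Kubota [16]). *Suppose that $T:C\to C$ is nonexpansive, $F(T)\ne\emptyset$, and $0\le\gamma_n\le\gamma<1$. Given $x\in H$ and $x_1\in C_1=C$, put*

$$\begin{cases}y_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x.\end{cases}\tag{1.1}$$

*Then $x_n\to P_{F(T)}x$ in norm.*

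Kimura and Takahashi [10] derived theorems of this type from the convergence of projections onto Mosco convergent sets; see also [7, 17]. Ibaraki and Kimura [6] carried out the same program for sunny generalized nonexpansive retractions and finite families of generalized nonexpansive mappings. In these works, a theorem about nested convex sets forces $x_n-y_n\to0$. They leave open how fast this happens.

A first answer comes from the inequalities

$$\tfrac14\|x_n-y_n\|^2\le\operatorname{dist}(x_n,C_{n+1})^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2\quad(n\ge2).$$

The residuals $\|x_n-Tx_n\|$ are thus square summable, and the mean of the first $n$ of them is $O(n^{-1/2})$. This is the standard estimate for outer approximation methods [2, 4], and we have found no better one in the literature without a regularity assumption. Pang [13] obtained rates for the iterates of Haugazeau's related method under a linear error bound, and showed that they can converge arbitrarily slowly without it.

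Summability of smaller powers is known for other iterations. See [3] for relaxed projections onto subspaces and polyhedral cones. If one projects $x_n$, rather than $x$, onto $C_{n+1}\subset\mathbb R^d$, the orbit is self-contracted and has finite length [5, 12]. When $x$ is projected, however, no power of the steps below the second need be summable, even in the plane (Remark 5.4).

We show that the distances $\operatorname{dist}(x_n,C_{n+1})$ nevertheless behave better in every finite dimension, and we determine their critical exponent. Define

$$\alpha_2=1,\qquad\alpha_3=\frac43,\qquad\alpha_{d+2}=1+\frac{\alpha_d}2.\tag{1.2}$$

These numbers increase to 2:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\alpha_d$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ | $11/6$ | $15/8$ |

Section 3 shows that, for nested closed convex sets in $\mathbb R^d$ with a common point, at most $\varepsilon^{-\alpha_d-o(1)}$ of these distances exceed $\varepsilon$. Section 4 deduces the mean residual rate $n^{-1/\alpha_d+o(1)}$ for (1.1) with any quasi-nonexpansive $T$. In the plane this is almost $1/n$, whereas rotations already force the worst-case rate $n^{-1/2}$ on the iteration $x_{n+1}=(x_n+Tx_n)/2$.

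Section 4 also treats the scheme of [6] in $d$-dimensional spaces that are 2-uniformly convex and 2-uniformly smooth. There the condition $\liminf_n\gamma_n<1$ can be replaced by $\sum_n(1-\gamma_n)^\alpha=\infty$ for some $\alpha>\alpha_d$. Section 5 shows that $\alpha_d$ is optimal in all three statements.

The upper bound multiplies a primal and a dual volume estimate. Products of this kind are used in polytope approximation [1]. Here they are combined with a decomposition in time and an induction that removes two dimensions at once. The examples use the order of Lebesgue's space-filling curve [15].

## 2. Preliminaries

The Euclidean norm is written $|\cdot|$, and $\ell(\Lambda)=1+\log\Lambda$ for $\Lambda\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the dimension.

Let $E$ be a finite-dimensional, smooth and strictly convex real Banach space. Its normalized duality mapping $J:E\to E^*$ is a homeomorphism. The function $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

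$$V(y,z)\le V(x,z)\iff V(y,x)\le2\langle x-y,Jx-Jz\rangle.\tag{2.1}$$

We use 2-uniform convexity and 2-uniform smoothness of $E$ in the following forms, respectively (see [18]): for some $\lambda>0$ and all $x,y\in E$,

$$V(x,y)\ge\lambda\|x-y\|^2,\tag{2.2}$$

$$V(x,y)\ge\lambda\|Jx-Jy\|^2.\tag{2.3}$$

They say that the squared norms of $E$ and of $E^*$, respectively, are strongly convex.

A self-mapping $T$ of $C\subset E$ is generalized nonexpansive if $F(T)\ne\emptyset$ and $V(Tz,p)\le V(z,p)$ for all $z\in C$ and $p\in F(T)$. In a Euclidean space this means quasi-nonexpansive. The next lemma contains all we need about sunny generalized nonexpansive retractions.

**Lemma 2.1** (Kohsaka-Takahashi [11], Ibaraki-Takahashi [8]). *A nonempty set $D\subset E$ admits a sunny generalized nonexpansive retraction $R_D:E\to D$ exactly when $JD$ is closed and convex. In that case $R_Dx$ is the unique minimizer of $V(x,\cdot)$ on $D$. If $JC$ is closed and convex and $T:C\to C$ is generalized nonexpansive, then $JF(T)$ is closed and convex.*

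**Lemma 2.2** (John [9]). *For every convex body $A\subset\mathbb R^k$ there are a point $\xi$ and an ellipsoid $\mathcal E$ centered at $0$ such that $\xi+\mathcal E\subset A\subset\xi+k\mathcal E$.*

**Lemma 2.3** (Multiplier rule; see [14, Section 28]). *Let $\Omega\subset\mathbb R^k$ be convex and $g_0,\dots,g_m$ affine. Suppose that $g_1,\dots,g_m$ are all negative at some point of $\Omega$. If $\zeta$ maximizes $g_0$ on $\Omega\cap\{g_1\le0,\dots,g_m\le0\}$, then there are $\mu_i\ge0$ with $\mu_ig_i(\zeta)=0$ and*

$$g_0(\xi)-g_0(\zeta)\le\sum_{i=1}^m\mu_ig_i(\xi)\qquad(\xi\in\Omega).$$

## 3. Quantitative convergence theorem for nonlinear projections

We first solve a counting problem for affine functions. Let $k\ge0$ and $\Lambda\ge1$. For affine functions $L_0,\dots,L_N$ on $\mathbb R^k$, write $u_n=\nabla L_n$ and $\Phi_n=\max_{m\le n}L_m$. We call them a *$(k,\Lambda)$-chain of length $N$* if

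- (C1) $\max_{|\xi|\le1}(L_n-\Phi_{n-1})(\xi)\ge1$ for $1\le n\le N$;
- (C2) $|L_n(0)-L_m(0)|\le\Lambda$ for all $m,n$;
- (C3) there are times $t_0\le\dots\le t_N$ with $|u_n-u_m|^2\le t_n-t_m\le\Lambda^2$ for $m<n$.

Let $N_k(\Lambda)$ be the supremum of the lengths of such chains.

**Theorem 3.1.** *For all $k\ge0$ and $\Lambda\ge1$, we have $N_k(\Lambda)\lesssim\Lambda^{\alpha_{k+2}}\ell(\Lambda)^8$.*

Clearly $N_0(\Lambda)\le\Lambda$. For the other cases we need some notation and three lemmas. Fix a chain with $k\ge1$, and put

$$\Omega=\{\xi\in\mathbb R^k:|\xi|\le2\},\qquad\kappa=\frac1{2k+2},\qquad\eta=\frac1{18k(k+1)}.$$

Note that $|L_n-L_m|\le3\Lambda$ on $\Omega$.

For $n\ge1$, the *cell* $A_n=\{\xi\in\Omega:L_n(\xi)\ge\Phi_{n-1}(\xi)\}$ is compact and convex, and it contains a ball of radius $1/\Lambda$. By Lemma 2.2, choose $\xi_n$ and $\mathcal E_n$ with $\xi_n+\mathcal E_n\subset A_n\subset\xi_n+k\mathcal E_n$. Set

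$$B_n=\xi_n+\tfrac12\mathcal E_n,\qquad p_{mn}=(L_n-L_m)(\xi_n)\quad(m<n).$$

Since $L_n-L_m\ge0$ on $\xi_n+\mathcal E_n$, its linear part has modulus at most $p_{mn}$ on $\mathcal E_n$. Together with (C1), this gives

$$L_n-L_m\le(k+1)p_{mn}\ \text{ on }A_n,\qquad L_n-L_m\ge\tfrac12p_{mn}\ge\kappa\ \text{ on }B_n.\tag{3.1}$$

Call a number *dyadic* if it belongs to $2^{\mathbb Z}$. Let $a_n\le b_n$ be the dyadic numbers for which the two longest semiaxes of $\mathcal E_n$ lie in $(1/(2a_n),1/a_n]$ and $(1/(2b_n),1/b_n]$. If $k=1$, let $b_n=a_n$. Both numbers lie in $[1/2,k\Lambda]$.

Suppose that $k\ge2$, and let $\omega,\omega'$ be unit vectors along these two axes. By the Cauchy-Binet formula, some projection $\pi_n$ onto two of the coordinates satisfies $|\det(\pi_n\omega,\pi_n\omega')|\ge1/k$. In particular, $|\pi_n\omega|\ge1/k$. A difference of two points of $A_n$ has the form $\sigma\omega+v$ with $|v|\le2k/b_n$. If $\pi_n$ annihilates it, then $|\sigma|\le k|v|$. Hence

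$$\operatorname{vol}_2\pi_n(B_n)\gtrsim\frac1{a_nb_n},\qquad\operatorname{diam}\big(A_n\cap\pi_n^{-1}(z)\big)\le\frac{2k(k+1)}{b_n}=\frac1{9\eta b_n}\tag{3.2}$$

for all $z\in\mathbb R^2$. If $k=1$, let $\pi_n$ be the identity.

An index $m<n$ is *remote from $n$* if $t_n-t_m\ge(\eta b_np_{mn})^2$. By (C3),

$$|u_n-u_m|\le\eta b_np_{mn}\quad\text{if $m$ is not remote from $n$}.\tag{3.3}$$

Call $n$ *exceptional* if no index is remote from it. In that case (3.3) shows that $A_n$ contains every point of $\Omega$ within distance $1/(\eta b_n)$ of $\xi_n$. Thus $A_n$ contains a ball of radius $\min\{2,1/(2\eta b_n)\}$. Since it contains no ball of radius greater than $k/b_n$, exceptional indices satisfy $b_n\le k/2$.

For every other $n$, define the dyadic number $h_n\in[\kappa,3\Lambda]$ by

$$h_n\le\min\{p_{mn}:m\text{ is remote from }n\}<2h_n.$$

Let $(b,h)$ be a value of $(b_n,h_n)$; then $\eta bh\le\Lambda$. The *$(b,h)$-windows* are the nonempty sets of the form

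$$\{n:\ j(\eta bh)^2\le t_n-t_0<(j+1)(\eta bh)^2\},\qquad j=0,1,\dots.$$

There are $\lesssim\Lambda^2/(bh)^2$ of them, and gradients within one window differ by at most $\eta bh$. If $(b_n,h_n)=(b,h)$, every index remote from $n$ lies in an earlier window than $n$.

Finally, let $W=\{s+1,\dots,e\}$ with $s\ge0$, and let $\pi$ be a projection onto $\min\{k,2\}$ coordinates. Define $\Delta_z(W)$ as the maximum of $\Phi_e-\Phi_s$ on $\Omega\cap\pi^{-1}(z)$ if this set is nonempty and the maximum is at least $\kappa$. Otherwise let $\Delta_z(W)=0$. Put $k'=\max\{k-2,0\}$ and $\Lambda'=6\Lambda/\kappa$.

**Lemma 3.2.** *For every family of disjoint intervals $W\subset\{1,\dots,N\}$,*

$$\sum_W\int\Delta_z(W)\,dz\lesssim N_{k'}(\Lambda').$$

*In particular, $\sum_{n=1}^N\operatorname{vol}\pi_n(B_n)\lesssim N_{k'}(\Lambda')$.*

*Proof.* Fix $z$ with $|z|\le2$. For each $W$ with $\Delta_z(W)>0$, choose $n\in W$ and a point of $\Omega\cap\pi^{-1}(z)$ at which $L_n-\Phi_s=\Delta_z(W)$. With $q=\lfloor\Delta_z(W)/\kappa\rfloor\ge\Delta_z(W)$, form the list

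$$L_n-(q-1)\kappa,\ \dots,\ L_n-\kappa,\ L_n.$$

Place these lists after $L_0$, in the order of the intervals. At its chosen point, each listed function exceeds all its predecessors by at least $\kappa$.

Parametrize $\pi^{-1}(z)$ by $\xi'\mapsto(z,2\xi')$, up to the order of the coordinates, and divide all functions by $\kappa$. The result is a $(k',\Lambda')$-chain, with times $4t_n/\kappa^2$. Therefore $\sum_W\Delta_z(W)\le N_{k'}(\Lambda')$, and we integrate over $z$.

For the last assertion, use singletons. By (3.1), $\Delta_z(\{n\})\ge\kappa$ when $z\in\pi(B_n)$, and there are at most $k^2$ choices of $\pi$. □

The next lemma shows that cells of one window which meet a transversal subspace are stacked over a single point.

**Lemma 3.3.** *Let $W=\{s+1,\dots,e\}$ be a $(b,h)$-window and $\Pi$ an affine subspace. Suppose that $n_1<\dots<n_M$ belong to $W$, where $M\ge1$, and that each of them satisfies*

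$$(b_n,h_n)=(b,h),\qquad B_n\cap\Pi\ne\emptyset,\qquad\operatorname{diam}(A_n\cap\Pi)\le1/(9\eta b).$$

*Then $M\lesssim h$ and $M\lesssim\max_{\Omega\cap\Pi}(\Phi_e-\Phi_s)$.*

*Proof.* Choose $\zeta_i\in B_{n_i}\cap\Pi$. Fix $i>1$ and write $n=n_i$. If $m<n$ is not remote from $n$, then (3.1) and (3.3) give

$$(L_n-L_m)(\zeta)\ge p_{mn}/4\ge\kappa/2\quad\text{whenever }|\zeta-\zeta_i|\le1/(4\eta b).\tag{3.4}$$

If $m$ is remote from $n$, then $m\le s<n_1$, so

$$(L_n-L_m)(\zeta_i)\ge h/2,\qquad(L_n-L_m)(\zeta_1)\ge(L_n-L_{n_1})(\zeta_1)\ge-\eta bh|\zeta_1-\zeta_i|.$$

Assume that $|\zeta_1-\zeta_i|>1/(4\eta b)$. Let $\zeta$ be the point of the segment $[\zeta_i,\zeta_1]$ at distance $1/(8\eta b)$ from $\zeta_i$. Interpolation gives $(L_n-L_m)(\zeta)\ge h/4-h/8>0$ for remote $m$. With (3.4), this shows that $\zeta\in A_n\cap\Pi$, which contradicts the diameter bound.

Thus (3.4) holds at $\zeta=\zeta_1$ for every $i>1$ and every $m\in W$ with $m<n_i$. Also $L_{n_1}(\zeta_1)\ge\Phi_s(\zeta_1)+\kappa$. It follows that

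$$\zeta_1\in A_{n_M},\qquad(L_{n_M}-\Phi_s)(\zeta_1)\ge M\kappa/2,$$

which proves the second estimate. Some $m\le s$ has $p_{mn_M}<2h$. Hence (3.1) gives $(L_{n_M}-\Phi_s)(\zeta_1)\le2(k+1)h$, and the first estimate follows. □

We also need an estimate in the space of gradients. The continuous functions

$$\psi_n(u)=\min_{\xi\in\Omega}\big(\Phi_n(\xi)-\langle u,\xi\rangle\big)$$

are nondecreasing in $n$.

**Lemma 3.4.** *Let $k\ge2$, let $n$ be nonexceptional with $(a_n,b_n,h_n)=(a,b,h)$, and let $n\le e\le N$. There is a closed set $U_n\subset\mathbb R^k$ of volume $\gtrsim a(bh)^{k-1}$ on which*

$$|u-u_n|\lesssim bh,\qquad\psi_n(u)-\psi_{n-1}(u)\ge\kappa/2,\qquad\psi_e(u)-\psi_n(u)\lesssim h+(\Phi_e-L_n)(\xi_n).$$

*Proof.* Translate the variable, together with $\Omega$, so that $\xi_n=0$. This does not change the differences $\psi_i-\psi_j$. Put $f=\Phi_{n-1}-L_n$, $f_+=\max\{f,0\}$ and $\delta=\kappa/(8k)$. Then $f(0)\le-2\kappa$. Let $\omega$ be a unit vector along the longest axis of $\mathcal E_n$.

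Fix $v\perp\omega$ with $|v|\le\delta bh$. Let $\zeta$ maximize

$$\langle v,\xi\rangle-\delta b^2h\langle\omega,\xi\rangle^2$$

on $A'=\{\xi\in\Omega:f(\xi)\le-\kappa\}\subset k\mathcal E_n$. The component of $\zeta$ orthogonal to $\omega$ has norm at most $k/b$, so $\langle v,\zeta\rangle\le k\delta h$. Comparison with $\xi=0$ gives $\langle\omega,\zeta\rangle^2\le k/b^2$. Therefore, with $w=v-2\delta b^2h\langle\omega,\zeta\rangle\omega$,

$$|\zeta|\le2k/b,\qquad|w|\lesssim bh,\qquad\langle w,\zeta\rangle\le k\delta h.$$

By first-order optimality, $\zeta$ maximizes $\langle w,\cdot\rangle$ on $A'$. Lemma 2.3 provides $\mu_m\ge0$, vanishing unless $(L_m-L_n)(\zeta)=-\kappa$, such that

$$\langle w,\xi-\zeta\rangle\le\sum_{m<n}\mu_m\big((L_m-L_n)(\xi)+\kappa\big)\qquad(\xi\in\Omega).\tag{3.5}$$

If $m$ is not remote from $n$, then $(L_m-L_n)(\zeta)\le-(1-2k\eta)p_{mn}<-\kappa$ by (3.3), so $\mu_m=0$. If $m$ is remote, then $p_{mn}-\kappa\ge h/2$. Taking $\xi=0$ in (3.5) now gives $\sum_m\mu_m\le2k\delta$. Hence

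$$\langle w,\xi-\zeta\rangle\le2k\delta\,(f_+(\xi)+\kappa)\qquad(\xi\in\Omega).$$

For $\xi\in\Omega$, convexity of $f$ shows that $\kappa\xi/(f_+(\xi)+\kappa)\in A_n\subset k\mathcal E_n$. Consequently,

$$|\langle\omega,\xi-\zeta\rangle|\le\frac{2k}{a\kappa}(f_+(\xi)+\kappa).$$

Let $w'=w+\sigma\omega$ with $|\sigma|\le\delta a$. The last two inequalities give $\langle w',\xi-\zeta\rangle\le\frac12(f_+(\xi)+\kappa)$ on $\Omega$. Since $\Phi_n=L_n+f_+$, the point $u=u_n+w'$ satisfies

$$\begin{aligned}\psi_n(u)&\ge L_n(0)-\langle w',\zeta\rangle-\kappa/2,\\ \psi_{n-1}(u)&\le L_n(0)-\langle w',\zeta\rangle-\kappa,\\ \psi_e(u)&\le\Phi_e(0).\end{aligned}$$

Moreover, $\langle w',\zeta\rangle\le k\delta(h+1)\lesssim h$ and $|w'|\lesssim bh$, because $h\ge\kappa$ and $a\le b$. Thus $u$ satisfies the three required inequalities.

Let $U_n$ be the closed set defined by these inequalities. For each $v$ in a $(k-1)$-dimensional ball of radius $\delta bh$, it meets the line $u_n+v+\mathbb R\omega$ in a set containing a segment of length $2\delta a$. Fubini's theorem gives the volume bound. □

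*Proof of Theorem 3.1.* By Lemma 3.2, the number of exceptional indices is $\lesssim N_{k'}(\Lambda')$. It remains to count the others.

Let $k=1$. Divide the indices into $\lesssim\ell(\Lambda)^2$ classes according to $(b_n,h_n)=(b,h)$. By Lemma 3.2, a class has $\lesssim b\Lambda$ elements. Since $\operatorname{diam}A_n\le2/b$, Lemma 3.3 applies with $\Pi=\mathbb R$. So a class has $\lesssim h$ elements in each window, and $\lesssim\Lambda^2/b^2$ elements in all. Finally, $\min\{b\Lambda,\Lambda^2/b^2\}\le\Lambda^{4/3}$.

Let $k\ge2$. For a nonexceptional $n$, let $e$ be the last index of its $(b_n,h_n)$-window. Define the dyadic number $\beta_n\in[\kappa,6\Lambda]$ by

$$\beta_n\le h_n+(\Phi_e-L_n)(\xi_n)<2\beta_n.$$

Divide the indices into $\lesssim\ell(\Lambda)^4$ classes according to $(a_n,b_n,h_n,\beta_n,\pi_n)=(a,b,h,\beta,\pi)$. Fix a class, and let $I_W$ be its part in a $(b,h)$-window $W$. When $I_W\ne\emptyset$, write $W=\{s+1,\dots,e\}$. We estimate $\#I_W$ in two ways.

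The sets $U_n$ with $n\in I_W$ lie in one ball of radius $\lesssim bh$. Suppose that $u$ belongs to $M$ of them, and let $n$ be the smallest of their indices. Then $(M-1)\kappa/2\le\psi_e(u)-\psi_n(u)\lesssim\beta$, so $M\lesssim\beta$. Comparing volumes, we get

$$\#I_W\lesssim\frac{\beta bh}a.\tag{3.6}$$

Next, put

$$B_n^+=\{\xi\in B_n:(\Phi_e-L_n)(\xi)\ge(\Phi_e-L_n)(\xi_n)\}.$$

By convexity, $B_n^+$ and its reflection in $\xi_n$ cover $B_n$. Hence $\operatorname{vol}_2\pi(B_n^+)\gtrsim1/(ab)$ by (3.2).

Let $M(z)$ be the number of $n\in I_W$ with $z\in\pi(B_n^+)$, and suppose that $M(z)\ge1$. For any such $n$, (3.1) gives $\Delta_z(W)\ge\kappa+(\Phi_e-L_n)(\xi_n)$, and so $\beta\le h+\Delta_z(W)$. By (3.2) and Lemma 3.3, we have both $M(z)\lesssim h$ and $M(z)\lesssim\Delta_z(W)$. Therefore $\beta M(z)\lesssim h\Delta_z(W)$, and integration yields

$$\#I_W\lesssim\frac{abh}\beta\int\Delta_z(W)\,dz.\tag{3.7}$$

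In the product of (3.6) and (3.7), both $a$ and $\beta$ cancel:

$$(\#I_W)^2\lesssim(bh)^2\int\Delta_z(W)\,dz.$$

There are $\lesssim\Lambda^2/(bh)^2$ windows. The Cauchy-Schwarz inequality and Lemma 3.2 thus give $(\sum_W\#I_W)^2\lesssim\Lambda^2N_{k-2}(\Lambda')$. Summing over the classes, we arrive at

$$N_k(\Lambda)\lesssim N_{k-2}(\Lambda')+\ell(\Lambda)^4\Lambda\sqrt{N_{k-2}(\Lambda')}.$$

The theorem follows from (1.2) by induction. □

We now pass to nested sets. Two dimensions are removed in this step: one by normalizing the separating functionals, and one by the optimality of the projections.

**Theorem 3.5.** *Let $d\ge2$, and let $\varphi:\mathbb R^d\to\mathbb R$ be such that $\varphi-|\cdot|^2$ is convex and $\min\varphi=0$. Let $C_1\supset C_2\supset\cdots$ be closed convex sets with a common point $p$. Let $z_n$ minimize $\varphi$ on $C_n$, and put $\rho=\sqrt{\varphi(p)}$ and $s_n=\operatorname{dist}(z_n,C_{n+1})$. Then $s_n\le\rho$, and*

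$$\#\{n:s_n\ge\varepsilon\}\lesssim(\rho/\varepsilon)^{\alpha_d}\ell(\rho/\varepsilon)^{10}\qquad(0<\varepsilon\le\rho).\tag{3.8}$$

*Consequently,*

$$\sum_{n=1}^\infty s_n^\alpha<\infty\quad(\alpha>\alpha_d),\qquad\frac1n\sum_{m=1}^ns_m\lesssim\rho\,n^{-1/\alpha_d}\ell(n)^{11}.\tag{3.9}$$

*Proof.* Put $t_n=\varphi(z_n)\le\rho^2$. Choose $g_n\in\partial\varphi(z_n)$ with $\langle g_n,z-z_n\rangle\ge0$ on $C_n$. Strong convexity gives

$$\varphi(z)-t_n\ge\langle g_n,z-z_n\rangle+|z-z_n|^2.$$

Taking $z=p$ shows that $s_n\le\rho$. Taking $z=z_m$ with $m>n$ gives

$$|z_m-z_n|^2\le t_m-t_n,\qquad0\le\langle g_n,z_m-z_n\rangle\le t_m-t_n.\tag{3.10}$$

If $z_*$ is the global minimizer of $\varphi$, then $|z_n-z_*|^2\le t_n\le\langle g_n,z_n-z_*\rangle$. Hence $|g_n|\ge\sqrt{t_n}$.

For (3.8), we may rescale so that $\varepsilon=1$ and $\rho=\Lambda\ge1$. By (3.10), the set $S=\{n:s_n\ge1\}$ is finite. After discarding its first element, we have $t_n\ge1$ on $S$.

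Fix $n\in S$, and let $\sigma$ be dyadic with $\sigma\le\sqrt{t_n}<2\sigma$. By separation, there is a unit vector $\nu$ with $\langle\nu,z_m-z_n\rangle\ge1$ for all $m>n$. Let $i$ index a coordinate of $g_n$ of largest modulus. Write $\nu=y+cg_n$, where the $i$th coordinate of $y$ vanishes. Then $|c|\le\sqrt d/\sigma$ and $|y|_\infty\le2$. By (3.10),

$$\langle y,z_m-z_n\rangle+\frac{\sqrt d}\sigma(t_m-t_n)\ge1\qquad(m>n).$$

Let $j\ne i$ index a coordinate of $y$ of largest modulus, and increase this modulus by $1/(2\Lambda)$. Since $|z_m-z_n|\le\Lambda$, the inequality remains true with $1/2$ on the right. Now multiply by the factor in $[2,4)$ that turns this modulus into a dyadic number $\vartheta\in[1/\Lambda,10]$. We obtain a vector $w_n$ with

$$\langle w_n,z_m-z_n\rangle+\frac{4\sqrt d}\sigma(t_m-t_n)\ge1\qquad(m>n).\tag{3.11}$$

Divide $S$ into $\lesssim\ell(\Lambda)^2$ classes according to $\sigma,\vartheta,i,j$ and the sign of the $j$th coordinate of $w_n$. In one class, after permuting coordinates, $w_n=Y(\zeta_n)$ for some $\zeta_n$ in the unit ball of $\mathbb R^{d-2}$, where $Y(\xi)=\vartheta(0,\pm1,\sqrt d\,\xi)$. Define

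$$L_n(\xi)=-\langle Y(\xi),z_n\rangle-4\sqrt d\,t_n/\sigma,$$

and list these functions in decreasing order of $n$. Then (3.11) gives (C1). Conditions (C2) and (C3), with a constant multiple of $\Lambda$, follow from (3.10) and $t_n/\sigma\le4\sigma\le4\Lambda$. Theorem 3.1 now yields (3.8).

Summing (3.8) over $\varepsilon=2^{-j}\rho$ proves the first part of (3.9). Let $s_n^*$ be the $n$th largest of the numbers $s_m$. Either $s_n^*\le\rho/n$, or (3.8) gives $n\lesssim(\rho/s_n^*)^{\alpha_d}\ell(n)^{10}$. In both cases $s_n^*\lesssim\rho n^{-1/\alpha_d}\ell(n)^{10}$, and summation proves the second part. □

By equivalence of norms, the theorem applies to every strongly convex function on a $d$-dimensional normed space, with constants depending also on the norm and on the modulus of strong convexity. Under (2.2), it covers the metric and generalized projections, with $\varphi(z)=\|z-x\|^2$ and $\varphi(z)=V(z,x)$. Under (2.3), it covers the points $JR_{D_n}x$ and the sets $JD_n$, with

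$$\varphi(z^*)=\|x\|^2-2\langle x,z^*\rangle+\|z^*\|^2.\tag{3.12}$$

For decreasing sets in these spaces, it is thus a quantitative counterpart of the convergence theorems in [6, 7, 17].

## 4. Convergence theorems for generalized nonexpansive mappings

Throughout this section, $E$ is a smooth and strictly convex space of finite dimension $d\ge2$ satisfying (2.2) and (2.3). Let $C\subset E$ be such that $JC$ is closed and convex. Let $T_1,\dots,T_r:C\to C$ be generalized nonexpansive, with $F=\bigcap_iF(T_i)\ne\emptyset$. We consider the scheme of [6]: $x\in E$, $x_1\in C_1=C$, and

$$\begin{cases}y_n=\gamma_nx_n+(1-\gamma_n)\displaystyle\sum_{i=1}^r\delta_n^{(i)}T_ix_n,\\ C_{n+1}=\{z\in C_n:V(y_n,z)\le V(x_n,z)\},\\ x_{n+1}=R_{C_{n+1}}x,\end{cases}\tag{4.1}$$

where $\gamma_n,\delta_n^{(i)}\in[0,1]$ and $\sum_i\delta_n^{(i)}=1$. By (2.1), each $JC_n$ is closed and convex. Convexity of $V(\cdot,p)$ gives $F\subset C_n$. So the scheme is well defined by Lemma 2.1.

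**Theorem 4.1.** *Let $p\in F$ and $\rho=\sqrt{V(x,p)}$. For any choice of coefficients in (4.1), we have $\sum_n\|x_n-y_n\|^\alpha<\infty$ for every $\alpha>\alpha_d$, and*

$$\frac1n\sum_{m=2}^{n+1}\|x_m-y_m\|\le K\rho\,n^{-1/\alpha_d}\ell(n)^{11},$$

*where $K$ depends only on $E$. In particular, for a single mapping $T$ and $\gamma_n\le\gamma<1$,*

$$\frac1n\sum_{m=2}^{n+1}\|x_m-Tx_m\|\le\frac{K\rho}{1-\gamma}\,n^{-1/\alpha_d}\ell(n)^{11}.$$

*Proof.* For $z\in C_{n+1}$, (2.1) and (2.2) give

$$\lambda\|x_n-y_n\|^2\le2\|x_n-y_n\|\,\|Jx_n-Jz\|.$$

Thus $\|x_n-y_n\|\le(2/\lambda)\operatorname{dist}(Jx_n,JC_{n+1})$. For $n\ge2$, the point $Jx_n$ minimizes the function (3.12) on $JC_n$, and $Jp\in JC_n$. The assertions follow from Theorem 3.5. □

This estimate allows the coefficients $\gamma_n$ to tend to one.

**Theorem 4.2.** *Assume that $z\in F$ whenever there is a sequence $z_n\to z$ in $C$ with $T_iz_n\to z$ for all $i$. Suppose that*

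(i) *$\sum_n(1-\gamma_n)^\alpha=\infty$ for some $\alpha>\alpha_d$;*

(ii) *$\liminf_n\delta_n^{(i)}>0$ for $i=1,\dots,r$.*

*Then the sequence generated by (4.1) converges to $R_Fx$.*

*Proof.* By (3.10), applied to a multiple of (3.12), $\{Jx_n\}$ is a Cauchy sequence. Hence $x_n\to x_0$ for some $x_0$, and $V(x,x_0)\le V(x,p)$ for every $p\in F$.

Put $S_n=\sum_i\delta_n^{(i)}T_i$. Since $x_n-y_n=(1-\gamma_n)(x_n-S_nx_n)$, Theorem 4.1 and (i) imply that $x_n-S_nx_n\to0$ along a subsequence. For $p\in F$, (2.1) and (2.2) give

$$\lambda\sum_{i=1}^r\delta_n^{(i)}\|x_n-T_ix_n\|^2\le2\langle x_n-S_nx_n,Jx_n-Jp\rangle.$$

By (ii), $T_ix_n\to x_0$ along that subsequence for every $i$. Therefore $x_0\in F$, and $x_0=R_Fx$ by Lemma 2.1. □

## 5. Optimality of the exponent

A *$k$-path of length $N$* consists of points $v_n\in\mathbb R^{1+k}$, vectors $\xi_n\in[-2,2]^k$ and times $t_n$, for $1\le n\le N$, such that

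$$|v_m-v_n|^2\le t_m-t_n,\qquad\langle(1,\xi_n),v_m-v_n\rangle\ge1\qquad(m>n).\tag{5.1}$$

Its *duration* is $t_N-t_1$. We build long paths from the following ordering of a square grid.

**Lemma 5.1.** *Let $q\ge1$ be a power of two. There are an enumeration $g_1,\dots,g_{q^2}$ of $\{0,\dots,q-1\}^2$ and times $\tau_j\in[0,6q^2\log_2q]$ such that, for $j>i$, we have $|g_j-g_i|^2\le\tau_j-\tau_i$ and $g_j-g_i$ has a positive coordinate.*

*Proof.* The case $q=1$ is trivial. For $q\ge2$, enumerate the four quadrants recursively, in the order lower left, lower right, upper left, upper right. Insert a pause of $2q^2$ between consecutive quadrants. Both properties are preserved, and the total time satisfies $\tau(q)=4\tau(q/2)+6q^2$. □

**Lemma 5.2.** *For all $k\ge0$ and $\Lambda\ge2$, there is a $k$-path of length $\asymp\Lambda^{\alpha_{k+2}}$ and duration $\lesssim\Lambda^2\log\Lambda$.*

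*Proof.* For $k=0$, take $v_n=n$ and $t_n=\Lambda n$ for $1\le n\le\Lambda$.

For $k=1$, take a power of two $q\ge2$ with $q\asymp\Lambda^{1/3}$. We form blocks $l=0,\dots,q^2-1$. In block $l$, the pair $(\mu,\nu)=g_j$ runs through the enumeration of Lemma 5.1, and

$$v=\big(2lq+\mu+\nu+(\mu-\nu)^2,\ q(\mu-\nu)\big),\qquad\xi=-2(\mu-\nu)/q.$$

Let $(i,i')$ be the increment of $(lq+\mu,lq+\nu)$ from one point to a later one. At least one of the integers $i,i'$ is positive. The inner product in (5.1) therefore equals

$$i+i'+(i-i')^2\ge2\max\{i,i'\}\ge2.$$

Within a block, $v$ is a $6q$-Lipschitz function of $g_j$. Points in blocks $l<l'$ have squared distance at most

$$144q^4+8q^2(l'-l)^2\le152q^4(l'-l).$$

So we may use the clock $36q^2\tau_j$ within each block and a pause of $152q^4$ between consecutive blocks. The length is $q^4\asymp\Lambda^{4/3}$, and the duration is $\lesssim q^6\log q$.

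Now suppose that a $k$-path $v_n=(c_n,u_n)$ of length $N$ has the stated properties. Take a power of two $q\ge2$ with $Nq^4\asymp\Lambda^2$. Replace its $n$th point by the block

$$v_{n,j}=(c_n+|g_j|^2,\ u_n,\ qg_j),\qquad\xi_{n,j}=(\xi_n,-2g_j/q),\qquad1\le j\le q^2.$$

If $(m,j')$ comes after $(n,j)$, the inner product in (5.1) equals

$$\langle(1,\xi_n),v_m-v_n\rangle+|g_{j'}-g_j|^2\ge1.$$

The map $g\mapsto(|g|^2,qg)$ is $3q$-Lipschitz on the grid. So we may use the clock $9q^2\tau_j$ within each block and a pause of $2(t_{n+1}-t_n)+36q^4$ between blocks $n$ and $n+1$. This gives a $(k+2)$-path of duration $\lesssim\Lambda^2\log\Lambda$ and length

$$Nq^2\asymp\Lambda\sqrt N\asymp\Lambda^{\alpha_{k+4}}.\qquad\square$$

**Theorem 5.3.** *Let $d\ge2$. In the Euclidean space $\mathbb R^d$, the following exist.*

(i) *Decreasing closed convex sets $C_n$ with nonempty intersection such that $\sum_n\operatorname{dist}(P_{C_n}0,C_{n+1})^\alpha=\infty$ for every $\alpha\in(0,\alpha_d)$.*

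(ii) *A continuous quasi-nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$ for which (1.1), with $x=x_1=0$ and $\gamma_n=0$, satisfies*

$$\limsup_{n\to\infty}\ n^\theta\cdot\frac1n\sum_{m=1}^n|x_m-Tx_m|=\infty\qquad\text{for every }\theta>1/\alpha_d.$$

(iii) *Metric projections $T_1,\dots,T_d$ onto half-spaces with nonempty intersection $F$, and coefficients with $\inf_{n,i}\delta_n^{(i)}>0$ and $\sum_n(1-\gamma_n)^\alpha=\infty$ for every $\alpha\in(0,\alpha_d)$, for which (4.1) with $x=x_1=0$ converges to a point outside $F$.*

*Proof.* For $j\ge1$, apply Lemma 5.2 with $k=d-2$ and $\Lambda_j=2^{2^j}$. Let $N_j$ be the length of the resulting path. Scale its points by a factor $\varepsilon_j\le2^{-j}$ and its times by $\varepsilon_j^2$, so that its duration is at most $4^{-j}$. We can do this with

$$\varepsilon_j=\Lambda_j^{-1+o(1)}=N_j^{-1/\alpha_d+o(1)}.$$

Translate the $j$th path so that it starts at $(-M2^{-j},0)$, where $M$ is a large constant. Concatenate the paths, with a pause of $(M+2)^24^{-j}$ after the $j$th one.

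The $j$th path stays within $2^{-j}$ of its first point. So the first inequality of (5.1) holds along the whole sequence. If $M$ is large enough, the second holds with $\varepsilon_j$ in place of $1$ whenever $v_n$ belongs to the $j$th path. The points and times are bounded. After one more scaling, absorbed into the $\varepsilon_j$, we may assume that $|v_n|\le1$ and $0\le t_n\le1$.

Lift this sequence to $\mathbb R^d$ by

$$z_n=\Big(v_n,\ \sqrt{10+2t_n-|v_n|^2}\Big).\tag{5.2}$$

The last coordinates are at least 3. For $m>n$, they differ by at most

$$\tfrac16\big(2(t_m-t_n)+2|v_m-v_n|\big)\le\sqrt{t_m-t_n}.$$

Hence $|z_m-z_n|^2\le2(t_m-t_n)=|z_m|^2-|z_n|^2$. It follows that $z_n$ converges to a point $p$, and that $\langle z_n,z_m-z_n\rangle\ge0$ for $m>n$.

For $n$ in the $j$th path, define

$$Q_n=\{z:\langle z_n,z-z_n\rangle\ge0\},\qquad H_n=\{z:\langle(1,\xi_n,0),z-z_n\rangle\ge\varepsilon_j\}.$$

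Both half-spaces contain $p$ and all $z_m$ with $m>n$. Intersect $Q_1,H_1,Q_2,H_2,\dots$ successively, and follow the point nearest to the origin. After $Q_n$ is added, this point is $z_n$, which is not in $H_n$. After $H_n$ is added, it is a point $z_n'$ with $|z_n'|\le|z_{n+1}|$. If $z_n'=z_{n+1}$, then $Q_{n+1}$ is redundant and we omit it. Otherwise $|z_n'|<|z_{n+1}|$, so $z_n'\notin Q_{n+1}$.

Denote the remaining half-spaces by $G_1,G_2,\dots$. Put $C_1=\mathbb R^d$, $C_{n+1}=C_n\cap G_n$ and $x_n=P_{C_n}0$. Then $x_n\notin G_n$, the norms $|x_n|$ increase strictly, and $x_n\to p$ by (3.10). Let $y_n$ be the reflection of $x_n$ in the boundary of $G_n$, so that

$$G_n=\{z:|y_n-z|\le|x_n-z|\}.$$

The $j$th path is completed after $n_j\asymp N_j$ steps. At least $N_j$ of these steps satisfy

$$\operatorname{dist}(x_n,C_{n+1})\ge\tfrac12|x_n-y_n|\gtrsim\varepsilon_j.$$

Consequently,

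$$\sum_n|x_n-y_n|^\alpha=\infty\quad(0<\alpha<\alpha_d),\qquad\frac1{n_j}\sum_{n\le n_j}|x_n-y_n|\ge n_j^{-1/\alpha_d+o(1)}.\tag{5.3}$$

This proves (i).

For (ii), choose disjoint closed balls with centers $x_n$ and radii $\sigma_n\to0$, none containing $p$. On the $n$th ball, put

$$Tz=p+\Big(1-\frac{|z-x_n|}{\sigma_n}\Big)\frac{|z-p|}{|x_n-p|}(y_n-p),$$

and put $Tz=p$ elsewhere. Since $p\in G_n$, we have $|Tz-p|\le|z-p|$. The inequality is strict unless $z$ is $p$ or one of the $x_n$. Also $Tx_n=y_n\ne x_n$, so $F(T)=\{p\}$. The balls accumulate only at $p$, and hence $T$ is continuous. The scheme (1.1) generates $\{x_n\}$, and (5.3) proves (ii).

For (iii), let $\bar e=(1,0,\dots,0,1)$. We have $\langle\bar e,z_n\rangle\ge2$ and $\langle\bar e,(1,\xi_n,0)\rangle=1$. So the rays spanned by the vectors $y_n-x_n$ all meet the hyperplane $\langle\bar e,\cdot\rangle=1$, and do so in a bounded set. Choose a simplex in this hyperplane whose relative interior contains the closure of that set. Its normalized vertices $f_1,\dots,f_d$ form a basis, and

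$$y_n-x_n=\sum_{i=1}^dc_n^{(i)}f_i\qquad\text{with }c_n^{(i)}\asymp|y_n-x_n|.$$

Let $T_i$ be the metric projection onto $\{z:\langle f_i,z\rangle\ge M'\}$, where $M'$ is large. Then $F\ne\emptyset$, $p\notin F$, and $T_ix_n-x_n=(M'-\langle f_i,x_n\rangle)f_i$. Define the coefficients by

$$(1-\gamma_n)\delta_n^{(i)}=\frac{c_n^{(i)}}{M'-\langle f_i,x_n\rangle},\qquad\sum_{i=1}^d\delta_n^{(i)}=1.$$

For large $M'$, we have $\gamma_n\in[0,1]$, $\inf_{n,i}\delta_n^{(i)}>0$ and $1-\gamma_n\asymp|x_n-y_n|$. The scheme (4.1) generates $\{x_n\}$, and (5.3) completes the proof. □

**Remark 5.4.** The lifting (5.2) uses only the first inequality of (5.1). Let $\{s_n\}$ be positive with $\sum_ns_n^2\le1/4$. Apply the lifting to $v_n=(-1)^ns_n$, with $t_1=0$ and $t_{n+1}-t_n=2(s_n^2+s_{n+1}^2)$. Then $z_n$ is the projection of the origin onto $\overline{\operatorname{conv}}\{z_m:m\ge n\}\subset\mathbb R^2$, and $|z_{n+1}-z_n|\ge s_n$. So the distances in Theorem 3.5 cannot be replaced by the step lengths. Finite dimension is also essential: in $\ell^2$, the sets $C_n=\{z:z^{(j)}\ge s_j\text{ for }j<n\}$ give $\operatorname{dist}(P_{C_n}0,C_{n+1})=s_n$.

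Our results do not decide summability at the endpoint $\alpha=\alpha_d$. Theorem 5.3(ii) concerns the mean residual and the class of quasi-nonexpansive mappings. For $d\ge3$, we do not determine the optimal exponent for the smallest of the first $n$ residuals, or for a single nonexpansive mapping. Theorem 4.1 gives an upper bound in both cases.
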